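\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[sort&compress,numbers]{natbib}

\newcommand{\tr}{^\intercal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Price of Nonnegativity in Lagrangian Reformulations:\\
Lower Bounds for Polynomial Equations in Binary Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quintero, Vera and Zuluaga showed that a feasible binary optimization problem has an exact Lagrangian reformulation when its equality constraints are nonnegative. This gives a QUBO reformulation of set packing without auxiliary variables. An equation of arbitrary sign can be squared to give a nonnegative penalty, but its degree then doubles. We study the cost of avoiding this for equations of fixed degree $d\ge2$ in $n$ binary variables, allowing penalties with arbitrary real coefficients.

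First, for an explicit equation, every penalty of degree below $2d$ needs $\Omega(n)$ auxiliary variables, and $O(n)$ suffice. Continuous auxiliary variables in $[0,1]$ are allowed, provided that they occur only in terms of degree at most two. For $d\ge3$ this proviso cannot be dropped. Second, if all auxiliary variables are binary, the worst-case number of terms in a penalty of any fixed degree at least two is $\Theta(n^{d+1}/\log n)$. In particular, some quadratic equation needs $\Omega(n^{3/2}/\sqrt{\log n})$ auxiliary variables in every QUBO penalty. In contrast, every feasible system of quadratic equations has a quadratic penalty with $2n$ continuous auxiliary variables in $[0,1]$, and this order is optimal.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many specialized solvers accept only objectives of low degree. Ising machines and quantum annealers are built for \emph{quadratic unconstrained binary optimization} (QUBO) problems~\citep{lucas}, and other solvers are built for quadratic problems over a box. To use them on a constrained problem, one has to move the constraints into the objective while keeping both the degree and the size of the problem small.

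\citet{qvz} give a general way to move the constraints. If the constraint functions are nonnegative on a finite domain and have a common zero, then the Lagrangian relaxation with large multipliers has the same optimal value and the same optimal solutions as the original problem~\citep[Thm.~1]{qvz}. They note that nonnegativity can always be arranged, for example by squaring. They also propose their result as a route to QUBO reformulations of quadratically constrained binary problems. Their illustration is set packing, whose constraints $x_ix_j=0$ are already nonnegative, so that no auxiliary variables are needed.

We ask how far this extends to equations that take both signs. Specifically, given real polynomials $q_1,\dots,q_\mu$ of degree at most $d$, consider the problem
\begin{equation}
\tag{P}\label{mod:P}
\min\{f(x): x\in S\},\qquad S=\{x\in\{0,1\}^n: q_1(x)=\dots=q_\mu(x)=0\}\neq\emptyset,
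\end{equation}
and relaxations of the form
\begin{equation}
\tag{$D_y$}\label{mod:D}
\min\{f(x)+y\,h(x,t,s): (x,t,s)\in\D\}.
\end{equation}
Here $t$ and $s$ are vectors of binary and continuous auxiliary variables. The \emph{penalty} $h$ is a polynomial that is nonnegative on $\D$ and whose zeros project onto $S$. The choice $h=\sum_j q_j^2$ has degree $2d$ and no auxiliary variables. For quadratic constraints it is a quartic, which the solvers above do not accept.

In Section~\ref{sec:degree}, we show that saving even one unit of degree can be expensive. Theorem~\ref{thm:degree} concerns the equation
\begin{equation}
\label{eq:gip}
\sum_{i=1}^m x_{i1}x_{i2}\cdots x_{id}=\left\lfloor \frac{m+1}{2^d}\right\rfloor
\end{equation}
in $n=dm$ variables. For fixed $d\ge2$, every penalty for~\eqref{eq:gip} over a box that has degree at most $2d-1$ needs $\Omega(n)$ auxiliary variables, provided that the continuous ones occur only in terms of degree at most two. This matches, up to a constant factor, the cost of replacing every product by a new variable. The proviso holds for all quadratic penalties, and for all penalties with only binary variables. Example~\ref{ex:crt} shows that it cannot be dropped when $d\ge3$. The theorem also covers reformulations that keep linear constraints, in which case it bounds the number of inequalities plus binary auxiliary variables.

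In Section~\ref{sec:qubo}, we show that the cost is superlinear when all variables are binary. An equation of degree $d$ has $O(n^d)$ terms. By Theorem~\ref{thm:qubo}, in the worst case a penalty of any fixed degree needs $\Omega(n^{d+1}/\log n)$ terms, and a QUBO penalty with $O(n^{d+1}/\log n)$ terms always exists. In particular, some quadratic equation needs $\Omega(n^{3/2}/\sqrt{\log n})$ auxiliary variables in every QUBO penalty. These hard equations are obtained by counting and are not explicit.

In Section~\ref{sec:box}, we show that continuous variables remove the superlinear cost for $d=2$. Every feasible quadratic system has a quadratic penalty over a box with $2n$ auxiliary variables, and this order is optimal (Theorem~\ref{thm:box}). For arbitrary subsets of $\{0,1\}^n$, the worst-case number of auxiliary variables in such a penalty is $\Theta(2^{n/3})$ (Corollary~\ref{cor:all}).

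Our results relate to two lines of work. The first is quadratization, which goes back to \citet{rosenberg}. \citet{abcg} prove that $\Theta(2^{n/2})$ binary auxiliary variables are needed for general functions, and $\Omega(n^{d/2})$ for polynomials of degree $d$; see also~\citep{bcr}. A quadratization must reproduce every value of a real function, and their dimension arguments rely on this. A penalty only has to reproduce a zero set.

The second line, which is the closest to ours, concerns QUBO penalties themselves. \citet[Lem.~5.1, Prop.~5.1]{fgkn} prove linear lower bounds for several explicit constraints. One of them, the switch gate, is a system of quadratic equations, so a linear bound for QUBO penalties of quadratic equations is known. They add the values of a quadratic at two points that differ by complementing a block of variables, and we use this device with $d$ random blocks. Their lemma is limited to quadratic penalties with binary auxiliary variables, and the bound that it gives is never larger than $n$. Theorem~\ref{thm:degree} goes beyond the first limitation, and Theorem~\ref{thm:qubo} goes beyond the second. Lower bounds for mixed-integer linear extended formulations~\citep{cwz} do not address our setting, in which a nonconvex objective helps to cut out the feasible set.

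The article proceeds as follows. Section~\ref{sec:prelim} gives the definitions and three lemmas. Section~\ref{sec:degree} proves the lower bound for degrees below $2d$. Section~\ref{sec:apps} treats QUBO and box-constrained reformulations. Section~\ref{sec:final} states what remains open.

\section{Preliminaries}
\label{sec:prelim}

Let $S\subseteq\{0,1\}^n$ be nonempty. A \emph{domain} is a bounded set
\[
\D\subseteq\{0,1\}^n\times\{0,1\}^k\times\R^\ell
\]
consisting of the points $(x,t,s)$ that satisfy $L$ non-strict linear inequalities and any number of linear equations. A \emph{penalty} for $S$ is a real polynomial $h$, together with a domain $\D$, such that $h\ge0$ on $\D$ and
\[
S=\{x: h(x,t,s)=0 \text{ for some } t,s \text{ with } (x,t,s)\in\D\}.
\]
Its \emph{overhead} is $k+L$. It is a \emph{box penalty} if $\D=\{0,1\}^{n+k}\times[0,1]^\ell$. A box penalty has $k+\ell$ auxiliary variables and overhead $k+2\ell$. A \emph{binary penalty} is a box penalty with $\ell=0$, and a \emph{QUBO penalty} is a binary penalty of degree at most two.

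We take polynomials to be multilinear in the binary variables, and call their nonconstant monomials \emph{terms}. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on the degrees involved.

Penalties correspond to reformulations that preserve optimal solutions, which is the notion of equivalence used in~\citep{qvz}. The first statement below is the argument of~\citep[Thm.~1]{qvz} in our setting.

\begin{proposition}
\label{prop:equiv}
Let $S$ be the feasible set of~\eqref{mod:P} and let $\D$ be a domain.
\begin{enumerate}[label=(\roman*)]
\item If $h$ is a penalty for $S$ on $\D$, then for every $f$ and all large $y$, problems~\eqref{mod:P} and~\eqref{mod:D} have the same optimal value, and the optimal solutions of~\eqref{mod:D} project onto those of~\eqref{mod:P}.
\item If the minimizers of a polynomial $g$ over $\D$ project onto $S$, then $g-\min_{\D}g$ is a penalty for $S$.
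\end{enumerate}
\end{proposition}

\begin{proof}
By compactness, there is $\gamma>0$ such that $h\ge\gamma$ at all points of $\D$ with $x\notin S$. Let $y>(\max f-\min f)/\gamma$, with the extrema taken over $\{0,1\}^n$. Points with $x\notin S$ then have objective value larger than $\max f$. For $x\in S$, the least objective value over $(t,s)$ is $f(x)$. This proves (i). Statement (ii) is the definition of a penalty.
\end{proof}

By (ii), our lower bounds apply to every polynomial reformulation over a domain that preserves the optimal solutions of~\eqref{mod:P} for $f=0$, however it was derived. This includes reformulations in which $x$ is relaxed to $[0,1]^n$, as in~\citep[Sec.~4.2]{qvz}, because restricting $x$ to $\{0,1\}^n$ does not change their minimizers.

We use two elementary facts. First, on a finite set, a generic linear combination of finitely many real functions vanishes only at their common zeros. Thus, any system of equations on $\{0,1\}^n$ can be \emph{aggregated} into one equation without raising the degree. Second, for binary $a,b,u$, the polynomial of \citet{rosenberg},
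\begin{equation}
\label{eq:ros}
\rho(a,b,u)=ab-2au-2bu+3u,
\end{equation}
is nonnegative and vanishes exactly when $u=ab$.

In the next two lemmas, $d\ge2$, the sets $\Omega_1,\dots,\Omega_d$ are finite and nonempty, and $\xi=(\xi_1,\dots,\xi_d)$ is uniform on $\Omega=\Omega_1\times\dots\times\Omega_d$. The first lemma is the standard box-norm inequality. The argument is the one that \citet{bns} used for the generalized inner product.

\begin{lemma}
\label{lem:cs}
Let $\varphi:\Omega\to\R$. For $j=1,\dots,d$, let $u_j:\Omega\to\mathbb{C}$ satisfy $|u_j|\le1$ and not depend on $\xi_j$. If $\xi^0,\xi^1$ are independent copies of $\xi$, then
\[
\Big|\E\Big[\varphi\prod_{j=1}^d u_j\Big]\Big|^{2^d}\le
\E\prod_{\varepsilon\in\{0,1\}^d}\varphi(\xi_1^{\varepsilon_1},\dots,\xi_d^{\varepsilon_d}).
\]
\end{lemma}

\begin{proof}
Apply the Cauchy--Schwarz inequality once for each $j$. Before step $j$, the variables $\xi_1,\dots,\xi_{j-1}$ have been duplicated, and the integrand is a product of copies of $\varphi,u_j,\dots,u_d$ and their conjugates. The copies of $u_j$ can be taken outside the average over $\xi_j$ and bounded by one. Squaring the modulus of the remaining average duplicates $\xi_j$.
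\end{proof}

A \emph{product weight} is a function $w(\xi)=\prod_j w_j(\xi_j)$ with $w_j:\Omega_j\to[0,1]$. A \emph{threshold set} is a set $\{\xi:\sum_j\phi_j(\xi_j)\le b\}$, where the $\phi_j$ are arbitrary real functions. The next lemma lets us handle linear inequalities at the loss of a constant factor each, whatever their coefficients. Recursive subdivisions of this kind are familiar from the study of semilinear hypergraphs~\citep{bcstt}.

\begin{lemma}
\label{lem:thr}
Let $K_1,\dots,K_R$ be threshold sets and let $Z\subseteq K_1\cap\dots\cap K_R$. Suppose that $\E[\one_Zw]\le\eta$ for every product weight $w$ supported in $K_1\cap\dots\cap K_R$. Then
\[
\Pr(\xi\in Z)\le(4d)^R\,\eta^{1/(2d)}.
\]
\end{lemma}

\begin{proof}
Let $\theta=1-1/(2d)$. For $0\le l\le R$, let $\alpha_l$ be the supremum of $\E[\one_Zw]/(\E w)^\theta$ over the nonzero product weights supported in $K_1\cap\dots\cap K_l$, with $\alpha_l=0$ if there are none. Since $\E[\one_Zw]\le\E w\le1$, we have $\alpha_l\le1$. Taking $w=1$ gives $\Pr(\xi\in Z)\le\alpha_0$. The inequality $\min\{\eta,\E w\}\le\eta^{1-\theta}(\E w)^\theta$ gives $\alpha_R\le\eta^{1/(2d)}$. It remains to show that $\alpha_{l-1}\le4d\,\alpha_l$ for $1\le l\le R$.

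Write $K_l=\{\xi:\sum_j\phi_j(\xi_j)\le b\}$ and let $B=4d^2$. Let $w$ be a nonzero product weight supported in $K_1\cap\dots\cap K_{l-1}$. Sort $\Omega_j$ by the value of $\phi_j$, and cut the mass of $w_j$ into $B$ consecutive equal parts, sharing the mass of a point between parts if necessary. This gives $w_j=\sum_{a=1}^Bw_{j,a}$ with $w_{j,a}\ge0$ and $\E w_{j,a}=\E w_j/B$. For $a<a'$, every value of $\phi_j$ on the support of $w_{j,a}$ is at most every value on the support of $w_{j,a'}$. Thus $w$ is the sum of the $B^d$ product weights $\prod_jw_{j,a_j}$, which we call cells. Each cell has mean $B^{-d}\E w$.

Call a cell \emph{mixed} if its support meets both $K_l$ and its complement. If the cell $(a_1,\dots,a_d)$ is mixed, then every cell $(a_1+i,\dots,a_d+i)$ with $i\ge1$ is supported outside $K_l$. Hence each diagonal of $\{1,\dots,B\}^d$ contains at most one mixed cell. The number of mixed cells is therefore at most $B^d-(B-1)^d\le dB^{d-1}$.

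Cells supported outside $K_l$ miss $Z$. We bound the cells supported in $K_l$ using $\alpha_l$, and the mixed cells using $\alpha_{l-1}$. Since $B^{-d\theta}=2d\,B^{-d}$, this gives
\[
\E[\one_Zw]\le\big(B^d\alpha_l+dB^{d-1}\alpha_{l-1}\big)B^{-d\theta}(\E w)^\theta
=\big(2d\,\alpha_l+\tfrac12\alpha_{l-1}\big)(\E w)^\theta .
\]
Taking the supremum over $w$ yields $\alpha_{l-1}\le2d\,\alpha_l+\frac12\alpha_{l-1}$, as required.
\end{proof}

The last lemma will let us count penalties without restricting their coefficients. It is a form of the volume argument of B\'ar\'any and of \citet{fkr}; see~\citep[Sec.~2.2]{ziegler}.

\begin{lemma}
\label{lem:faces}
A polytope with vertices in $\{0,1\}^T$ has at most $2^{T+1}T!$ nonempty faces.
\end{lemma}

\begin{proof}
If the polytope has dimension $T'$, then the projection onto some $T'$ coordinates is injective on it. We may thus assume that it is full-dimensional. Triangulate it without new vertices. Each $T$-simplex has volume at least $1/T!$, so there are at most $T!$ of them, and together they have at most $2^{T+1}T!$ faces. Given a nonempty face $\Phi$ of the polytope, take a point in its relative interior. This point lies in the relative interior of a face of some simplex, and $\Phi$ is the smallest face of the polytope that contains that face. Hence distinct faces $\Phi$ give distinct faces of simplices.
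\end{proof}

\section{Bounding the degree of a Lagrangian reformulation}
\label{sec:degree}

In this section we consider penalties that satisfy the condition
\begin{equation}
\tag{Q}\label{cond:Q}
\text{every term of $h$ that contains a continuous variable has total degree at most two.}
\end{equation}
The lower bound is proved in two steps. First, we show that a penalty with small overhead covers $S$ by few pieces, each described without auxiliary variables. Then we show that, for equation~\eqref{eq:gip}, every such piece of degree below $2d$ is exponentially small.

\subsection{Eliminating the auxiliary variables}

Call $F\subseteq\{0,1\}^n$ a \emph{$(D,R)$-piece} if $F=\{x\in\Pi:g(x)=0\}$, where $\Pi$ is the set of solutions in $\{0,1\}^n$ of at most $R$ linear inequalities, and $g$ is a polynomial of degree at most $D$ that is nonnegative on $\Pi$. The polynomial $g$ may be negative outside $\Pi$.

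\begin{lemma}
\label{lem:pieces}
Let $D\ge2$. If $S$ has a penalty of degree at most $D$ that satisfies~\eqref{cond:Q}, with $k$ binary auxiliary variables and $L$ inequalities, then $S$ is a union of at most $2^{k+L}$ sets, each of which is a $(D,L+2)$-piece.
\end{lemma}

\begin{proof}
Fix $t\in\{0,1\}^k$ and a subset $I$ of the inequalities. By~\eqref{cond:Q},
\[
h(x,t,s)=h_0(x)+b(x)\tr s+s\tr Hs,
\]
where $b$ is affine and the symmetric matrix $H$ is constant. Write the equations of $\D$, together with the inequalities in $I$ set to equality, as $As=e(x)$, with $A$ constant and $e$ affine. Let the columns of $V$ be a basis of $\ker A$.

Call $(t,I)$ \emph{regular} if $V\tr HV$ is nonsingular, which includes the case $\ker A=\{0\}$. For a regular pair, let $A^+$ be the pseudoinverse of $A$, and define the affine maps
\[
\sigma_0(x)=A^+e(x),\qquad
\sigma(x)=\sigma_0(x)-V(V\tr HV)^{-1}V\tr\big(H\sigma_0(x)+\tfrac12b(x)\big).
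\]
Whenever $As=e(x)$ is solvable, $\sigma(x)$ is the only stationary point of $h(x,t,\cdot)$ on its solution set. Put
\[
\Pi=\{x\in\{0,1\}^n:(x,t,\sigma(x))\in\D\},\qquad g(x)=h(x,t,\sigma(x)).
\]
The set $\Pi$ is defined by $L$ linear inequalities and some linear equations. The equations can be aggregated into one, which amounts to two inequalities. The polynomial $g$ has degree at most $D$, it is nonnegative on $\Pi$, and its zeros in $\Pi$ belong to $S$. So each regular pair gives a $(D,L+2)$-piece contained in $S$.

Conversely, let $x\in S$. Among the zeros $(x,t,s)\in\D$ of $h$, choose one with the largest number of active inequalities, and let $I$ be the set of these inequalities. Then $s$ is a local minimizer, and hence a stationary point, of $h(x,t,\cdot)$ on $\{s':As'=e(x)\}$. Suppose that $(t,I)$ is not regular. Then some nonzero $v\in\ker A$ has $v\tr Hv=0$, so $h(x,t,\cdot)$ vanishes on the line $s+\R v$. Since $\D$ is bounded, moving along this line leads to a zero in $\D$ with an additional active inequality, a contradiction. Thus $(t,I)$ is regular, $s=\sigma(x)$, and $x$ lies in the corresponding piece.
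\end{proof}

\subsection{The cost of avoiding the square}

We now regard $x$ as an $m\times d$ binary matrix, and write $q(x)=\sum_{i=1}^m\prod_{j=1}^dx_{ij}$.

\begin{proposition}[Pieces are small]
\label{prop:small}
Let $d\ge2$, and let $F\subseteq\{0,1\}^{m\times d}$ be a $(2d-1,R)$-piece on which $q$ has constant parity. Then
\[
\frac{|F|}{2^{dm}}\le2^R\exp\Big(-\frac{m}{2d\,16^d}\Big).
\]
\end{proposition}

\begin{proof}
Let $F=\{x\in\Pi:g(x)=0\}$ as in the definition, and let $\delta=|F|/2^{dm}$. Take independent uniform matrices $x^0,x^1$. For $\varepsilon\in\{0,1\}^d$, let $x^{\varepsilon}$ be the matrix whose $j$th column is that of $x^{\varepsilon_j}$. Lemma~\ref{lem:cs}, with $\varphi=\one_F$ and $u_j=1$, gives
\begin{equation}
\label{eq:lower}
\Pr(x^\varepsilon\in F\text{ for all }\varepsilon)\ge\delta^{2^d}.
\end{equation}

We now bound this probability from above. Condition on the sets $U_j=\{i:x^0_{ij}\ne x^1_{ij}\}$ and on the entries in which $x^0$ and $x^1$ agree. The vectors $\xi_j=(x^0_{ij})_{i\in U_j}$ are then independent and uniform on $\Omega_j=\{0,1\}^{U_j}$. The matrix $x^\varepsilon$ arises from $x^0$ by complementing the blocks $\xi_j$ with $\varepsilon_j=1$. Let
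\[
Z=\{\xi:x^\varepsilon\in F\text{ for all }\varepsilon\},\qquad
G(\xi)=\sum_{\varepsilon}g(x^\varepsilon),\qquad W=U_1\cap\dots\cap U_d.
\]
We prove three claims.

\medskip
\noindent\emph{Claim 1. There are threshold sets $K_1,\dots,K_R$ such that $Z=K_1\cap\dots\cap K_R\cap\{G=0\}$.}

After the conditioning, an inequality of $\Pi$ evaluated at $x^0$ reads $\sum_ja_j\tr\xi_j\le b$. It holds at every $x^\varepsilon$ exactly when
\[
\sum_{j=1}^d\max\{a_j\tr\xi_j,\ a_j\tr(\one-\xi_j)\}\le b,
\]
which defines a threshold set. On the intersection of these sets, all summands of $G$ are nonnegative. There, $G$ vanishes exactly when all its summands do.

\medskip
\noindent\emph{Claim 2. We can write $G=G_1+\dots+G_d$, where $G_j$ does not depend on $\xi_j$.}

Expand $g(x^0)$ as a multilinear polynomial in the signs $1-2\xi_{ij}$. Complementing a block negates all of its signs. Hence the sum over $\varepsilon$ cancels every monomial that has odd degree in some block. A surviving monomial that involved all $d$ blocks would have degree at least $2d$. Since $\deg g\le2d-1$, each surviving monomial misses a block.

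\medskip
\noindent\emph{Claim 3. Every product weight $w$ supported in $K_1\cap\dots\cap K_R$ has $\E[\one_Zw]\le\exp(-2|W|/4^d)$.}

By Claim 1, $\one_Zw=\one_{\{G=0\}}w$. The sign $(-1)^{q(x^0)}$ is constant on $Z$. Moreover,
\[
\one_{\{G=0\}}=\lim_{T\to\infty}\frac1{2T}\int_{-T}^Te^{\mathrm{i}\tau G}\,d\tau .
\]
Therefore
\begin{equation}
\label{eq:phase}
\E[\one_Zw]=\big|\E[(-1)^{q(x^0)}\one_{\{G=0\}}w]\big|
\le\sup_{\tau\in\R}\big|\E[(-1)^{q(x^0)}e^{\mathrm{i}\tau G}w]\big|.
\end{equation}
If $i\notin U_j$, then the $i$th product in $q(x^0)$ does not depend on $\xi_j$. So $q(x^0)=\sum_{i\in W}\prod_j\xi_{ij}+\sum_jr_j$, where $r_j$ is integer valued and does not depend on $\xi_j$. The last integrand in~\eqref{eq:phase} is thus $\varphi\prod_ju_j$, where
\[
\varphi(\xi)=(-1)^{\sum_{i\in W}\prod_j\xi_{ij}},\qquad
u_j=(-1)^{r_j}e^{\mathrm{i}\tau G_j}\,w_{j+1}(\xi_{j+1}),
\]
with the index $j+1$ taken modulo $d$. As $d\ge2$, Lemma~\ref{lem:cs} applies. Its right-hand side is
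\[
\E\,(-1)^{\sum_{i\in W}\prod_j(\xi^0_{ij}+\xi^1_{ij})}=(1-2^{1-d})^{|W|}\le\exp(-2^{1-d}|W|),
\]
because the products in the exponent are independent and each is odd with probability $2^{-d}$. Taking the $2^d$th root proves the claim.

\medskip
By Claims 1 and 3 and Lemma~\ref{lem:thr}, the conditional probability of $Z$ is at most $(4d)^Re^{-\kappa|W|}$, where $\kappa=1/(d\,4^d)$. We now remove the conditioning. The size $|W|$ is binomial with parameters $m$ and $2^{-d}$, and $1-e^{-\kappa}\ge\kappa/2$. Hence~\eqref{eq:lower} gives
\[
\delta^{2^d}\le(4d)^R\big(1-2^{-d}(1-e^{-\kappa})\big)^m\le(4d)^R\exp\Big(-\frac{m}{2d\,8^d}\Big).
\]
The result follows by taking the $2^d$th root, since $4d\le2^{2^d}$.
\end{proof}

\begin{theorem}[Degree below $2d$]
\label{thm:degree}
Let $d\ge2$ and $m\ge1$, and let $S_{d,m}$ be the set of binary solutions of~\eqref{eq:gip}.
\begin{enumerate}[label=(\roman*)]
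\item Every penalty for $S_{d,m}$ that has degree at most $2d-1$ and satisfies~\eqref{cond:Q} has overhead
\[
k+L\ge\frac{m}{3d\,16^d}-\ln(4m+4).
\]
In particular, every box penalty of this kind has $\Omega(m)$ auxiliary variables.
\item The set $S_{d,m}$ has a QUBO penalty with $(d-1)m$ auxiliary variables, and a binary penalty of degree at most $2d$ with none.
\end{enumerate}
\end{theorem}

\begin{proof}
For uniform $x$, the value $q(x)$ is binomial with parameters $m$ and $2^{-d}$. The right-hand side $c$ of~\eqref{eq:gip} is a mode of this distribution, so $|S_{d,m}|/2^{dm}\ge1/(m+1)$. By Lemma~\ref{lem:pieces} and Proposition~\ref{prop:small},
\[
\frac1{m+1}\le2^{k+L}\,2^{L+2}\exp\Big(-\frac{m}{2d\,16^d}\Big)\le4^{k+L+1}\exp\Big(-\frac{m}{2d\,16^d}\Big).
\]
Taking logarithms and using $1<\ln4<3/2$ proves (i).

For (ii), put $t_{i1}=x_{i1}$ and introduce binary variables $t_{ij}$ for $2\le j\le d$. The two penalties are
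\[
\sum_{i=1}^m\sum_{j=2}^d\rho(t_{i,j-1},x_{ij},t_{ij})+\Big(\sum_{i=1}^mt_{id}-c\Big)^2
\qquad\text{and}\qquad(q(x)-c)^2.\qedhere
\]
\end{proof}

The next example shows that the set packing reformulation of~\citep{qvz} depends on the right-hand side being zero.

\begin{example}[A prescribed number of conflicts]
Consider the equation $\sum_{i=1}^mx_{i1}x_{i2}=c$ for an integer $0\le c\le m/4$. For $c=0$ it is a set packing constraint, and its left-hand side is a QUBO penalty. For $c\ge1$, setting all but $4c$ rows of $x$ to zero turns any penalty into a penalty for $S_{2,4c}$. Hence every quadratic penalty, and every cubic binary penalty, has overhead at least $c/384-\ln(16c+4)$.
\end{example}

The following example shows that condition~\eqref{cond:Q} is needed in Theorem~\ref{thm:degree} when $d\ge3$. It adapts the dimension reductions for inner products of \citet{williams} and \citet{chen}.

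\begin{example}[No linear bound without~\eqref{cond:Q}]
\label{ex:crt}
For fixed $d$ and large $m$, we construct a box penalty of degree four for $S_{d,m}$ with $O(\sqrt{m\log m})$ auxiliary variables. Let $r=\lceil\sqrt{m/\log m}\,\rceil$. After padding $x$ with zero rows, index the rows by pairs $(\beta,a)$ with $1\le\beta\le\lceil m/r\rceil$ and $1\le a\le r$. Choose distinct primes $p_1,\dots,p_r$ in $(2m,m^2)$, and let $P$ be their product. Let $e_a\in\{0,\dots,P-1\}$ be $1$ modulo $p_a$ and $0$ modulo the other primes. Put
\[
\lambda_{\beta j}(x)=\sum_ae_ax_{(\beta,a),j}\in[0,rP],\qquad
c_a(x)=\sum_\beta\prod_jx_{(\beta,a),j}\in[0,m].
\]
Then $q(x)=\sum_ac_a(x)$, and $\sum_\beta\prod_j\lambda_{\beta j}(x)\equiv c_a(x)\pmod{p_a}$ for each $a$.

Introduce continuous variables $s_{\beta j}\in[0,1]$ for $1\le j\le d$, and put $s_{\beta0}=1$. Introduce also nonnegative integers $z_a$ with $\lceil\log_2(m+1)\rceil$ bits each, and a signed integer $\nu$ with $O(r\log m)$ bits. With $c$ the right-hand side of~\eqref{eq:gip}, consider the equations
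\[
rP\,s_{\beta j}=s_{\beta,j-1}\lambda_{\beta j}(x),\qquad
(rP)^d\sum_\beta s_{\beta d}=\sum_ae_az_a+P\nu,\qquad \sum_az_a=c.
\]
The first group forces $(rP)^ds_{\beta d}=\prod_j\lambda_{\beta j}(x)$. The second equation can then be solved for $\nu$ exactly when $z_a\equiv c_a(x)\pmod{p_a}$ for all $a$. As $z_a<2m<p_a$, this means $z_a=c_a(x)$. So the system is solvable exactly when $x\in S_{d,m}$. Its equations have degree at most two, so the sum of their squared residuals is a penalty of degree four. It has $O(m/r+r\log m)=O(\sqrt{m\log m})$ auxiliary variables.
\end{example}

\section{Reformulations for specialized solvers}
\label{sec:apps}

We now turn from one explicit equation to the worst case over all systems of equations. Two of the constructions use the quadratic
\begin{equation}
\label{eq:gadget}
\Gamma(a,\lambda,u,v)=(\lambda-u-v)^2+(1-a)u+av,
\end{equation}
which is a penalty form of the linearization of \citet{glover}. For $a\in\{0,1\}$ and $\lambda,u,v\ge0$ it is nonnegative, and it vanishes exactly when $u=a\lambda$ and $v=(1-a)\lambda$.

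\subsection{QUBO reformulations of polynomial equations}
\label{sec:qubo}

We first replace an arbitrary real system by one congruence with short coefficients.

\begin{lemma}
\label{lem:mod}
Fix $d$, and let $S$ be as in~\eqref{mod:P}. There are a prime $p\le2^{O(n)}$ and a multilinear polynomial $g$ of degree at most $d$, with coefficients in $\{0,\dots,p-1\}$, such that $S=\{x\in\{0,1\}^n:p\text{ divides }g(x)\}$.
\end{lemma}

\begin{proof}
Let $M\le(n+1)^d$ be the number of multilinear monomials of degree at most $d$. The multilinear polynomials of degree at most $d$ that vanish on $S$ form the kernel of a $0/1$ matrix with $M$ columns. By Cramer's rule, this kernel has a basis with integer coefficients of absolute value at most $M!$.

The kernel contains $q_1,\dots,q_\mu$. So for each $x\notin S$, we can select a basis polynomial whose value at $x$ is a nonzero integer, of absolute value at most $M\cdot M!$. These values have at most $2^n\log_2(M\cdot M!)$ prime divisors in total. By Chebyshev's estimate for the number of primes, some prime $p$ with $2^n<p\le2^{O(n)}$ divides none of them.

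Take a uniformly random combination of the basis with coefficients modulo $p$. It vanishes modulo $p$ on $S$, and it does so at a given $x\notin S$ with probability $1/p$. Since $2^n/p<1$, some combination vanishes at no such $x$. Reduce its coefficients modulo $p$.
\end{proof}

\begin{theorem}[Binary auxiliary variables]
\label{thm:qubo}
Fix $d\ge2$ and $D\ge2$.
\begin{enumerate}[label=(\roman*)]
\item For all large $n$, there is a feasible equation of degree at most $d$ in $n$ binary variables, with integer coefficients of at most $n$ bits, for which every binary penalty of degree at most $D$ has $\Omega(n^{d+1}/\log n)$ terms. Every QUBO penalty for it has $\Omega(n^{(d+1)/2}/\sqrt{\log n})$ auxiliary variables.
\item Every set $S$ as in~\eqref{mod:P} has a QUBO penalty with $O(n^{d+1}/\log n)$ terms and variables. Its terms have bounded integer coefficients, and each variable occurs in a bounded number of them.
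\item Every set $S$ as in~\eqref{mod:P} has a QUBO penalty with $O(n^{\lceil(d+1)/2\rceil})$ auxiliary variables.
\end{enumerate}
\end{theorem}

\begin{proof}
To prove (i), we first count the sets that have a binary penalty of degree at most $D$ with at most $T$ terms. Such a penalty uses at most $DT$ auxiliary variables, so we may take it to have $N=n+DT$ variables. List its monomials, padding the list to length $T$ with the constant $1$. There are at most $(N+1)^{DT}$ such lists.

A list defines a map $\psi:\{0,1\}^N\to\{0,1\}^T$, and the penalty is an affine function of $\psi$. Its zeros are its minimizers, so they form the preimage under $\psi$ of a nonempty face of the convex hull of $\psi(\{0,1\}^N)$. The list and the face thus determine $S$. By Lemma~\ref{lem:faces}, the number of possible sets $S$ is at most
\begin{equation}
\label{eq:count}
(N+1)^{DT}\,2^{T+1}\,T!=2^{O(T\log(n+T))}.
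\end{equation}

Next, let $r=\lfloor n/(d+1)\rfloor$, and select disjoint blocks $x^{(1)},\dots,x^{(d)},z$ of $r$ variables each. For an array $C$ of $r^d$ integers in $\{0,\dots,2^r-1\}$, consider the equation
\begin{equation}
\label{eq:hard}
\sum_{i_1,\dots,i_d=1}^rC_{i_1\dots i_d}\,x^{(1)}_{i_1}\cdots x^{(d)}_{i_d}=\sum_{b=1}^r2^{b-1}z_b .
\end{equation}
The zero vector solves it. If each $x^{(j)}$ is the $i_j$th unit vector, then the only feasible $z$ is the binary expansion of $C_{i_1\dots i_d}$. Hence the $2^{r^{d+1}}$ arrays give distinct feasible sets.

If $T\le\gamma n^{d+1}/\log n$ for a small enough constant $\gamma>0$, then~\eqref{eq:count} is at most $2^{r^{d+1}/2}$ for large $n$. So all but a vanishing fraction of the equations~\eqref{eq:hard} need more than $T$ terms. A QUBO penalty with $k$ auxiliary variables has at most $(n+k)^2$ terms. Thus $n+k=\Omega(n^{(d+1)/2}/\sqrt{\log n})$, and the same bound holds for $k$ because $d\ge2$.

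To prove (ii), take $p$ and $g$ from Lemma~\ref{lem:mod}. We build a Boolean circuit that tests whether $p$ divides $g(x)$, grouping equal digits in the manner of \citet{lupanov}. First compute the $M=O(n^d)$ monomials, using $O(M)$ gates. Write the coefficients of $g$ in base $B$, where $B$ is the power of two with $\sqrt n\le B<2\sqrt n$. There are $\Lambda=O(n/\log n)$ digit positions. Let $N_{\tau,v}(x)$ be the number of monomials that equal $1$ at $x$ and whose coefficient has digit $v$ in position $\tau$. Then
\[
g(x)=\sum_{\tau=0}^{\Lambda-1}B^\tau\sum_{v=1}^{B-1}v\,N_{\tau,v}(x).
\]

The number of ones among $b$ bits can be computed in binary with $O(b)$ gates, using full adders. For fixed $\tau$, each monomial enters at most one count $N_{\tau,v}$, so these counts take $O(M)$ gates together. The inner sum takes another $O(B\log^2n)$ gates. The outer sum takes $O(\Lambda n)$ gates, and long division by $p$ takes $O(n^2)$. The total is
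\[
O\big(\Lambda(M+B\log^2n+n)+n^2\big)=O(n^{d+1}/\log n).
\]

At the loss of a constant factor, the circuit uses only AND, NOT and copy gates, and each input or gate feeds at most two gates. Give each gate a binary variable $u$. According to the type of the gate, add $\rho(a,b,u)$, $(a+u-1)^2$ or $(a-u)^2$, where $a$ and $b$ are its inputs. Finally, add $1-u$ for the output gate. The sum is a QUBO penalty with the stated properties.

To prove (iii), let $e=\lceil(d+1)/2\rceil$, so that $d-e\le e-1$. Introduce a binary variable for each monomial of degree $2,\dots,e$, and tie it by~\eqref{eq:ros} to a variable $x_i$ and a monomial of degree one less. This takes $O(n^e)$ variables. Write
\[
g=\sum_{|I|\le d-e}x^I\lambda_I,\qquad x^I=\prod_{i\in I}x_i,
\]
where each $\lambda_I$ is a combination of monomials of degree at most $e$ with coefficients in $\{0,\dots,p-1\}$. In the enlarged set of variables, $x^I$ is a single variable or the constant $1$, and $\lambda_I$ is affine with integer values in $[0,Mp]$. Add
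\[
\sum_{|I|\le d-e}\Gamma(x^I,\lambda_I,u_I,v_I)+\Big(\sum_{|I|\le d-e}u_I-p\nu\Big)^2,
\]
where $u_I$, $v_I$ and $\nu$ are nonnegative integers with $O(n)$ bits each. All summands are nonnegative, and they can vanish together exactly when $p$ divides $g(x)$. The number of auxiliary variables is $O(n^e+n^{d-e+1})=O(n^e)$.
\end{proof}

Thus the worst-case number of terms is determined up to a constant factor for every $d\ge2$. For odd $d$, the worst-case number of auxiliary variables in a QUBO penalty is determined up to a factor $O(\sqrt{\log n})$.

If several equations are allowed, the lower bound does not require large coefficients. Splitting~\eqref{eq:hard} into one equation for each bit $z_b$ gives $r$ equations with coefficients in $\{0,\pm1\}$, and the same count applies.

The bound on terms also limits hardware. If each qubit is coupled to a bounded number of others, then the number of terms is at most a constant times the number of qubits. A QUBO penalty for one quadratic equation can therefore need $\Omega(n^3/\log n)$ qubits on such a device, whichever minor embedding is used.

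\subsection{Box-constrained reformulations}
\label{sec:box}

In the proof of Theorem~\ref{thm:qubo}(iii), each of the numbers $u_I$ and $v_I$ costs $O(n)$ binary variables. Over a box, such a number costs one continuous variable.

\begin{theorem}[Continuous auxiliary variables]
\label{thm:box}
Every feasible system of quadratic equations in $n$ binary variables has a quadratic box penalty with $2n$ auxiliary variables, all continuous, and $O(n^2)$ terms. For some single quadratic equation, every quadratic box penalty has $\Omega(n)$ auxiliary variables.
\end{theorem}

\begin{proof}
Aggregate the system into one equation, and write it as $c_0+\sum_{i=1}^nx_i\lambda_i(x)=0$ with $\lambda_i$ affine. Scale it so that $|\lambda_i|\le\frac12$ on $\{0,1\}^n$ for all $i$. For $u,v\in[0,1]^n$, let
\[
h(x,u,v)=\sum_{i=1}^n\Gamma\big(x_i,\lambda_i(x)+\tfrac12,u_i,v_i\big)+\Big(c_0+\sum_{i=1}^n\big(u_i-\tfrac12x_i\big)\Big)^2.
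\]
This quadratic is nonnegative on the box. For each binary $x$, the first sum vanishes at exactly one point $(u,v)$ of the box, and there $u_i-\frac12x_i=x_i\lambda_i(x)$. At that point, the last square vanishes exactly when $x$ is feasible.

The lower bound is Theorem~\ref{thm:degree}(i) with $d=2$ and $m=\lfloor n/2\rfloor$, since quadratic penalties satisfy~\eqref{cond:Q}. If $n$ is odd, fix the unused variable to zero.
\end{proof}

Theorems~\ref{thm:qubo} and~\ref{thm:box} separate continuous from binary auxiliary variables by a polynomial factor. A similar separation holds for arbitrary feasible sets. By~\eqref{eq:count}, most subsets of $\{0,1\}^n$ need $\Omega(2^{n/2}/\sqrt n)$ variables in a QUBO penalty. The next result shows that the exponent over a box is $n/3$. Its upper bound uses bit extraction and its lower bound counts sign patterns, as in work on the VC dimension of real-parameter models~\citep{bmm,gj}.

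\begin{corollary}
\label{cor:all}
Every nonempty $S\subseteq\{0,1\}^n$ has a quadratic box penalty with $O(2^{n/3})$ auxiliary variables. All but a vanishing fraction of these sets need $\Omega(2^{n/3})$ auxiliary variables in every quadratic box penalty.
\end{corollary}

\begin{proof}
Let $R=2^{\lceil n/3\rceil}$. Split $x$ into three blocks of at most $\lceil n/3\rceil$ bits, and read them as integers $i(x),j(x),l(x)\in\{0,\dots,R-1\}$. These are linear functions of $x$. Let $C_{ij}$ be the sum of $2^l$ over those $l$ for which $(i,j,l)$ represents a point of $S$. For $a,b,c,z\in\{0,1\}^R$, impose
\begin{gather*}
\sum_ia_i=\sum_jb_j=\sum_lc_l=1,\qquad
\sum_iia_i=i(x),\qquad\sum_jjb_j=j(x),\qquad\sum_llc_l=l(x),\\
\sum_{i,j}C_{ij}a_ib_j=\sum_l2^lz_l,\qquad\sum_lc_lz_l=1 .
\end{gather*}
The first line makes $a,b,c$ the unit vectors indexed by $i(x),j(x),l(x)$. The second line then says that bit $l(x)$ of $C_{i(x)j(x)}$ is $1$, that is, $x\in S$. Applying Theorem~\ref{thm:box} to this quadratic system in $n+4R$ binary variables proves the upper bound.

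For the lower bound, fix $k$ and $\ell$, and let $N=n+k+\ell$. A quadratic is given by a vector $\omega$ of $M\le(N+1)^2$ coefficients. Apply the proof of Lemma~\ref{lem:pieces} to the box. A choice of active inequalities is a choice of a set $J$ of free coordinates of $s$, and of values in $\{0,1\}$ for the other coordinates. That proof shows that $x\in S$ exactly when, for some $t$ and some such choice,
\[
\Delta:=\det H_{JJ}\ne0,\qquad\sigma(x)\in[0,1]^\ell,\qquad h(x,t,\sigma(x))=0 .
\]
By Cramer's rule, $\Delta$, $\Delta\sigma_i(x)$, $\Delta(1-\sigma_i(x))$ and $\Delta^2h(x,t,\sigma(x))$ are polynomials in $\omega$ of degree at most $2N+1$. So $S$ is determined by the signs at $\omega$ of at most $3^N(2N+2)$ fixed polynomials.

For $P\ge M\ge2$, any $P$ real polynomials of degree at most $E$ in $M$ variables have at most $(50EP/M)^M$ sign patterns in $\{-,0,+\}^P$~\citep[Thm.~6.2.1]{matousek}. Summing over $k$ and $\ell$, at most $2^{O(N^3)}$ sets have a quadratic box penalty with at most $N$ variables. This is $o(2^{2^n})$ when $N\le\gamma2^{n/3}$ for a small enough constant $\gamma>0$.
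\end{proof}

\section{Final Remarks}
\label{sec:final}

The nonnegativity assumption of~\citep{qvz} does not restrict which binary problems have a Lagrangian reformulation, but it does affect the size of a reformulation of low degree. For one quadratic equation, a quartic penalty needs no auxiliary variables. In the worst case, a quadratic box penalty needs $\Theta(n)$ auxiliary variables, and a QUBO penalty needs $\Theta(n^3/\log n)$ terms. We have not optimized the constant in Theorem~\ref{thm:degree}, and that bound is informative only for large $m$.

\begin{remark}[Precision and explicitness]
All our lower bounds allow arbitrary real coefficients. The constructions of Section~\ref{sec:box} use this freedom: their penalties can be very small at infeasible points, so the multiplier in Proposition~\ref{prop:equiv} can be very large. Also, an explicit version of Theorem~\ref{thm:qubo}(i) meets a known barrier. A circuit with $G$ gates gives a QUBO penalty with $O(G)$ auxiliary variables. A superlinear bound for equations constructible in polynomial time would therefore give a superlinear circuit lower bound for a problem in P.
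\end{remark}

Two questions about quadratic equations remain open. First, the worst-case number of auxiliary variables in a QUBO penalty lies between $\Omega(n^{3/2}/\sqrt{\log n})$ and $O(n^2)$, and we have not determined its order. A gap of the same ratio remains for every even $d$. Second, Example~\ref{ex:crt} has degree four, so it does not show that condition~\eqref{cond:Q} is needed when $d=2$. We do not know whether $S_{2,m}$ has a cubic box penalty with $o(m)$ auxiliary variables when continuous variables may occur in the cubic terms.

\end{document}
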